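# A Sharp Threshold for the Suppression of Chaos by Collective Oscillations in Strongly Coupled Excitatory–Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random recurrent connectivity generates chaos, and excitatory–inhibitory feedback generates rhythms. Martorell, Calvo, Annibale and Muñoz recently reported that, in a rate network with both ingredients, the rhythm suppresses the chaos. Here we determine when strong mean coupling has this effect in their model. Let $\beta$ and $\delta$ be the strengths of inhibition onto excitatory and inhibitory neurons, with $\beta>\max(1,\delta)$. We prove that the threshold is the hyperbola $\beta\delta=1$, which cuts through their oscillatory class.

If $\beta\delta<1$, then at any disorder and sufficiently strong mean coupling the finite network has, with high probability, a stable limit cycle that attracts every state whose mean activity is not nearly zero. If $\beta\delta>1$ and the disorder exceeds a constant, then no mean coupling suppresses chaos: the Lyapunov exponent, with the thermodynamic limit taken first, is positive for all i.i.d. initial conditions.

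Beyond the hyperbola the suppression is reversed. At strong disorder, the stationary asynchronous mean-field states are linearly stable against collective oscillations for all mean couplings exactly when $\beta\delta>1$. For $\delta<1$, $\beta\delta\ge3$, strong disorder and strong mean coupling, the mean-field rhythm dies out from any initial means, provided the initial variances are positive. This happens although the mean connectivity has arbitrarily large unstable complex eigenvalues.

## 1. Introduction

Irregular activity and collective rhythms can both arise from recurrent connectivity, and a basic question about neural circuits is which of the two prevails. Sompolinsky, Crisanti and Sommers (SCS) used dynamical mean-field theory (DMFT) to show that random couplings produce chaos once their spread is large [1]. A strong periodic stimulus removes this chaos [2, 3], although balanced networks resist a stimulus shared by all neurons [4].

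Separate excitatory (E) and inhibitory (I) populations provide an internal source of periodic drive. For strongly coupled binary neurons, van Vreeswijk and Sompolinsky found that the balanced state can give way to an unbalanced limit cycle [5]. For rate neurons, balanced chaos was studied in [6, 7], and oscillations in the presence of disorder in [8, 9].

Martorell et al. [10] combined these ingredients in an E/I rate network whose inhibition depends on its target. They sorted its phase diagrams into three classes by the leading eigenvalue of the mean connectivity. When this eigenvalue is complex with positive real part, their DMFT analysis and simulations indicate that increasing the mean coupling produces an oscillation that suppresses chaos.

An external stimulus can be made as strong as one likes, but an internal rhythm sets its own amplitude. When is it strong enough to suppress chaos, and can chaos suppress the rhythm instead? Strong mean coupling is the natural regime for this question, because Dale's law makes the mean coupling exceed the disorder by a factor of order the square root of the in-degree [5, 6].

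In this work we answer the question in the range $\beta>\max(1,\delta)$. The deciding quantity is the product $\beta\delta$ of the two inhibitory couplings. Below $\beta\delta=1$, strong mean coupling suppresses chaos at every level of disorder. Above it, chaos at strong disorder survives every mean coupling in the thermodynamic limit, and it stabilizes the mean activity. The oscillatory class of [10] therefore contains two kinds of network with opposite behavior.

The closest rigorous results known to us are mean-field limits for disordered networks [11] and studies of balance at strong coupling [12, 13]. They do not determine whether chaos survives. Our treatment of large amplitudes develops the saturated-flow picture of [5], and the energy function in Appendix D is of the kind used in [14]. The proof of chaos combines iterated-integral solutions of two-time equations [15], the shuffle identity [16], and a renewal argument familiar from pinning models [17].

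Sec. 2 defines the model and Sec. 3 its mean-field description. Sec. 4 states the results, Sec. 5 derives the threshold, and Sec. 6 discusses what remains open. The longer proofs are in the appendices.

## 2. Model Definition

Following [10], we take $N$ excitatory and $N$ inhibitory neurons with activities $\mathbf u=(\mathbf x,\mathbf y)$, obeying

$$
\dot{\mathbf u}=-\mathbf u+\phi(g\mathcal W\mathbf u),\qquad 
\mathcal W=\begin{bmatrix}W^{EE}&-\beta W^{EI}\\ W^{IE}&-\delta W^{II}\end{bmatrix},\qquad \phi=\tanh. \tag{1}
$$

The four blocks have independent Gaussian entries of mean $J_0/N$ and variance $J^2/N$. Initial states lie in the invariant cube $[-1,1]^{2N}$. We call $k=gJ_0\ge0$ the *mean coupling* and $G=gJ>0$ the *disorder*, and we set $\kappa=k/G$. Throughout, we assume

$$
\beta>\max(1,\delta),\qquad \delta>0. \tag{2}
$$

The means and variances of the couplings are described by

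$$
\mathcal N=\begin{bmatrix}1&-\beta\\1&-\delta\end{bmatrix},\qquad 
\mathcal M=\begin{bmatrix}1&\beta^2\\1&\delta^2\end{bmatrix}. \tag{3}
$$

For $\delta<1$, the eigenvalues of $\mathcal N$ are complex with real part $(1-\delta)/2>0$, so the network belongs to the oscillatory class S2 of [10]. For $\delta>1$ it belongs to their inhibition-dominated class S3.

Let $a\in\{x,y\}$ label the populations, let $\langle\cdot\rangle$ denote a population average, and put $\|\mathbf v\|^2=\langle v_x^2\rangle+\langle v_y^2\rangle$. We define

$$
M_a=\langle u_a\rangle,\qquad \mu=\mathcal NM,\qquad m=k\mu,\qquad R=\|\mathbf u\|.
$$

The input to population $a$ is $z_a=m_a+h_a$, where $\mathbf h=G\mathcal Z\mathbf u$ and $\mathcal Z=(\mathcal W-\mathbb E\mathcal W)/J$. The size of the input fluctuations, the mean output and the mean gain are given by

$$
\sigma_a^2=\langle h_a^2\rangle,\qquad F_a=\langle\phi(z_a)\rangle,\qquad \gamma_a=\langle\phi'(z_a)\rangle .
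$$

Eq. (1) implies

$$
\dot\mu=-\mu+\mathcal NF,\qquad R\le\sqrt2,\qquad |\dot R|\le\|\dot{\mathbf u}\|\le3. \tag{4}
$$

We call the couplings *regular* if, for all $0<\epsilon\le2$, every submatrix of $\mathcal Z$ with at most $\epsilon N$ rows and at most $\epsilon N$ columns has operator norm at most $L\epsilon^{1/4}$. For a suitable $L=L(\beta,\delta)$, this holds with probability tending to one (Appendix A).

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\beta,\delta)$. The letter $Z$ denotes a standard Gaussian variable.

## 3. Mean-Field Description and Lyapunov Exponent

Let the initial activities be independent of each other and of $\mathcal W$, with a fixed law in each population. As $N\to\infty$, the network reduces to two effective neurons [10]:

$$
\dot u_a=-u_a+\phi(m_a+h_a),\qquad \langle h_a(t)h_a(s)\rangle=G^2\Delta_a(t,s),\qquad \Delta_a=\sum_b\mathcal M_{ab}C_b . \tag{5}
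$$

Here $C_b(t,s)=\langle u_b(t)u_b(s)\rangle$, and $h_a$ is a centered Gaussian process independent of $u_a(0)$. Brackets now denote expectations. The notation of Sec. 2 and Eq. (4) carry over. In both settings $\sigma_a\le CGR$. In the DMFT we also have $\sigma_x\ge GR$, $\sigma_y\ge(\delta/\beta)\sigma_x$ and $\|\dot h_a\|\le CG$.

As in [1], chaos means a positive growth rate for a perturbation in a random direction, with the thermodynamic limit taken first:

$$
\Lambda=\liminf_{t\to\infty}\ \lim_{N\to\infty}\frac1{2t}\log\Bigg[\frac1N\sum_{i,j}\Big(\frac{\partial u_i(t)}{\partial u_j(0)}\Big)^2\Bigg]. \tag{6}
$$

The bracket converges in probability to $\Gamma_x(t,t)+\Gamma_y(t,t)$, where

$$
\Gamma_a(t,s)=e^{-t-s}\Big[1+\int_0^t\!\!\int_0^s e^{t'+s'}V_a(t',s')\sum_b\mathcal M_{ab}\Gamma_b(t',s')\,ds'dt'\Big] \tag{7}
$$

and $V_a(t,s)=G^2\langle\phi'(z_a(t))\phi'(z_a(s))\rangle$. Appendix A justifies these limits.

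An *asynchronous state* is a nonzero stationary solution of Eq. (5) with $M=0$ and $C_a\ge0$. Nonnegativity holds along every zero-mean solution of the initial-value problem (Appendix C.1). Such a state does not depend on $k$. As functions of the time lag, its correlations satisfy

$$
C_a-C_a''=f_a(\varrho_a),\qquad \varrho_a=\Delta_a/\Delta_a(0), \tag{8}
$$

where $f_a(\varrho)=\langle\phi(\sigma_aZ)\phi(\sigma_aZ')\rangle$ for standard Gaussians with correlation $\varrho$. A small mean evolves according to

$$
\dot M=(K-\mathrm{Id})M,\qquad K=k\,\mathrm{diag}(\gamma_x,\gamma_y)\,\mathcal N. \tag{9}
$$

We call the state *mean-stable* if all solutions of Eq. (9) decay. This is the criterion used in [10] to locate the onset of oscillations.

## 4. Phase Diagram at Strong Coupling

All four theorems assume Eq. (2).

### 4.1. Suppression of chaos by the rhythm

**Theorem 1.** *Let $\beta\delta<1$ and $G>0$. There are $k_0$ and $U$, depending only on $(\beta,\delta,G)$, such that for $k\ge k_0$ every finite network with regular couplings has a periodic orbit that attracts all trajectories with $|M(0)|\ge U/k$. As $k\to\infty$, uniformly in $N$, this orbit satisfies*

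$$
|\mu_x|+\beta|\mu_y|\to1-\beta\delta,\qquad \|\mathbf u-M\|\to0,
$$

*and its $2N-1$ nontrivial Lyapunov exponents are at most $-1+o(1)$. In the thermodynamic limit, $\Lambda\to-1$ as $k\to\infty$ for every initial law with $M(0)\ne0$.*

**Theorem 2.** *Let $\beta\delta>1$. There are $U,t_0,G_0,\lambda>0$, depending only on $(\beta,\delta)$, such that the following holds for every $k\ge0$.*

*(a) For every $G$, all trajectories of a finite network with regular couplings, and all DMFT solutions, satisfy*

$$
|m(t)|\le U\big(1+GR(t)\big)\qquad\text{for }t\ge t_0. \tag{10}
$$

*(b) If $G\ge G_0$, then $\Lambda\ge\lambda$ for every initial law.*

Eq. (10) expresses balance in the sense of [5]: the net mean input stays bounded however large $k$ is. Theorems 1 and 2(a) are uniform in $N$ and $k$ and use only regularity. They therefore also cover networks obeying Dale's law with a fixed connection probability, for which $k\propto\sqrt N$ (Appendix A).

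### 4.2. Suppression of the rhythm by chaos

**Theorem 3.** *If $\beta\delta\le1$, every asynchronous state loses mean-stability when $k$ is large enough. If $\beta\delta>1$ and $G\ge G_0(\beta,\delta)$, every asynchronous state is mean-stable for all $k\ge0$.*

Further from the hyperbola, we can remove both the assumption of stationarity and the linearization.

**Theorem 4.** *Let $\delta<1$ and $\beta\delta\ge3$. Let the initial laws have arbitrary means and variances at least $v>0$. There are $G_0,t_1,c,C>0$, depending only on $(\beta,\delta,v)$, such that for each $G\ge G_0$ and all sufficiently large $k$ the DMFT solution satisfies*

$$
|M(t)|\le Ce^{-c\kappa(t-t_1)},\qquad R(t)\ge c\qquad\text{for }t\ge t_1,
$$

*and $\Lambda\ge c$.*

Thus the range (2) divides as follows when $G$, and then $k$, are large.

| Region | Class in [10] | Mean input | Chaos | Asynchronous states |
|---|---|---|---|---|
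| $\beta\delta<1$ | S2 | periodic, of order $k$ | suppressed | unstable |
| $1/\beta<\delta<1$ | S2 | bounded | persists | mean-stable |
| $1<\delta<\beta$ | S3 | bounded | persists | mean-stable |

For example, the pairs $(\beta,\delta)=(3/2,1/2)$ and $(6,1/2)$ both give $k\mathcal N$ complex eigenvalues of real part $k/4$. The first network synchronizes on a limit cycle. The second loses its rhythm and remains chaotic. The two S2 pairs simulated in [10] have $\beta\delta\le1/2$, so they do not sample the second regime.

## 5. Origin of the Threshold

The hyperbola appears for two reasons, one at large amplitude and one at small amplitude. Both involve

$$
\alpha=\sqrt{\frac{1+\beta^2}{1+\delta^2}}>1 .
$$

Direct computation shows that $\alpha\delta-1$ has the sign of $\beta\delta-1$, and that

$$
\alpha^2(1+\delta)^2-(\beta+1)^2=(\beta-1)^2-\alpha^2(1-\delta)^2=\frac{2(\beta-\delta)(\beta\delta-1)}{1+\delta^2}.
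$$

Hence $P_1=\alpha(1+\delta)-(\beta+1)$ and $P_2=\beta-1-\alpha|1-\delta|$ also have the sign of $\beta\delta-1$.

### 5.1. Large-amplitude dynamics of the mean

A large mean input saturates most neurons. Chebyshev's inequality for the event $|h_a|>|m_a|/2$ gives

$$
|F_a-\operatorname{sgn}m_a|+\gamma_a\le C\min\Big\{1,\frac{(1+GR)^2}{m_a^2}\Big\}. \tag{11}
$$

**Lemma 1.** *Let $\omega=\operatorname{sgn}(\beta\delta-1)\neq0$. There are a norm $H$ on $\mathbb R^2$ and $U_1,c>0$ such that, for regular couplings and for the DMFT,*

$$
\omega\Big(\frac{d}{dt}H(\mu)+H(\mu)\Big)\le-c
$$

*at almost every time at which $H(m)\ge U_1(1+GR)$.*

*Proof.* For small $\epsilon>0$, put

$$
p=\mu_x+\omega\epsilon\mu_y,\qquad q=\mu_y-\omega\epsilon\mu_x,\qquad H(\mu)=|p|+\alpha|q|.
$$

By symmetry we may assume $p\ge0$. Let $\omega'$ be the sign of $q$, chosen arbitrarily if $q=0$. By Eq. (4), almost everywhere,

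$$
\frac{dH}{dt}+H=b+O(\epsilon),\qquad b=(1+\alpha\omega')F_x-(\beta+\alpha\delta\omega')F_y .
$$

If $\omega'=\omega$, then $(1+\epsilon^2)\omega\mu_y=|q|+\epsilon p$. If $\omega'=-\omega$, then $(1+\epsilon^2)\mu_x=p+\epsilon|q|$. For $U_1$ large, Eq. (11) therefore puts $F_y$ within $\epsilon$ of $\omega$ in the first case, and $F_x$ within $\epsilon$ of $1$ in the second. Set this output to its saturated value and let the other range over $[-1,1]$:

| $\omega$ | $\omega'$ | Saturated output | Bound |
|---|---|---|---|
| $+$ | $+$ | $F_y=1$ | $b\le-P_2$ |
| $+$ | $-$ | $F_x=1$ | $b\le-\min(P_1,P_2)$ |
| $-$ | $-$ | $F_y=-1$ | $b\ge-P_1$ |
| $-$ | $+$ | $F_x=1$ | $b\ge-P_2$ |

The last row uses $\delta<1$, which follows from $\beta\delta<1$. In every case $\omega b\le-\min(|P_1|,|P_2|)$, so a small $\epsilon$ completes the proof. ∎

*Proof of Theorem 2(a).* If $\kappa$ exceeds a large constant, Lemma 1 and $|\dot R|\le3$ show that $H(m)-U_1(1+GR)$ decreases at rate at least $ck$ while it is positive. It starts below $Ck$, so it is nonpositive after a time $t_0$. For smaller $\kappa$, we have $|m|\le CkR\le CGR$ at all times. ∎

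### 5.2. Effective gains in the asynchronous state

Since $\beta>\delta$, excitatory neurons receive larger fluctuations than inhibitory ones and lose more gain. We show that the ratio of the gains stays below $\alpha$ and approaches it at strong disorder.

*Proof of Theorem 3.* For $k>0$ we have $\det K>0$ and $\operatorname{tr}K=k(\gamma_x-\delta\gamma_y)$. The state is therefore mean-stable for all $k$ if $\gamma_y/\gamma_x\ge1/\delta$, and unstable for large $k$ otherwise. It suffices to prove, uniformly over asynchronous states, that

$$
\gamma_y/\gamma_x<\alpha,\qquad \gamma_y/\gamma_x\to\alpha\quad\text{as }G\to\infty. \tag{12}
$$

Put $d=C_x/C_x(0)-C_y/C_y(0)$. This function is bounded, and $d(0)=d'(0)=0$. Because $\beta>\delta$, the difference $\varrho_y-\varrho_x$ is a positive multiple of $d$. Since $f_x$ is increasing and Lipschitz, Eq. (8) gives

$$
d''=Pd-w,\qquad w=\frac{f_x(\varrho_y)}{C_x(0)}-\frac{f_y(\varrho_y)}{C_y(0)},
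$$

with a bounded function $P\ge1$. If $w$ kept one sign and $w(0)\ne0$, then $d$ would be unbounded. Hence

$$
\inf_{(0,1]}\frac{f_x}{f_y}\le\frac{C_x(0)}{C_y(0)}\le\sup_{(0,1]}\frac{f_x}{f_y}. \tag{13}
$$

Let $p_\varrho$ be the density of $(Z,Z')$. For $0<\varrho<1$,

$$
f_a(\varrho)=2\int_0^\infty\!\!\int_0^\infty\phi(\sigma_ar)\phi(\sigma_as)\,[p_\varrho(r,s)-p_\varrho(r,-s)]\,dr\,ds,
$$

and the bracket is positive. Since $\sigma_x>\sigma_y$, we get $f_x\ge f_y$. Thus $C_x(0)\ge C_y(0)$, which is equivalent to $\sigma_x/\sigma_y\le\alpha$. The product $\sigma_a\gamma_a=\langle Z\phi(\sigma_aZ)\rangle$ increases strictly with $\sigma_a$, toward $\sqrt{2/\pi}$. This proves the inequality in Eq. (12).

For the limit, the first Hermite term gives $f_x(\varrho_x)\ge G^2\gamma_x^2\Delta_x$. So $\Sigma=C_x+C_y\ge0$ satisfies $\Sigma''\le(1-G^2\gamma_x^2)\Sigma$. If $G\gamma_x>1$, then $\Sigma$ would be concave on $\mathbb R$, hence constant, hence zero. Therefore $\gamma_x\le1/G$, and both $\sigma_a$ diverge with $G$.

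Comparing Hermite series gives

$$
\Big|f_a(\varrho)-\frac2\pi\arcsin\varrho\Big|\le2\varrho\,\|\phi(\sigma_aZ)-\operatorname{sgn}Z\|_{L^2}.
$$

So $f_x/f_y\to1$ uniformly on $(0,1]$. Eq. (13) yields $\sigma_x/\sigma_y\to\alpha$, and Eq. (12) follows. ∎

## 6. Discussion and Conclusions

For $\beta>\max(1,\delta)$, the competition between chaos and synchrony at strong coupling is decided by $\beta\delta$. Below the hyperbola, the oscillating input grows in proportion to the mean coupling. Neurons then spend almost all their time saturated, and perturbations decay. This proves, in that region, the endogenous suppression of chaos proposed in [10].

Above the hyperbola, the oscillating input cannot exceed a fixed multiple of $1+GR$, so at strong disorder it cannot saturate the network. Chaos survives and lowers the excitatory gain enough to remove the oscillatory instability of the asynchronous states. An unstable complex eigenvalue of the mean connectivity, however large, therefore does not imply a rhythm.

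Several questions remain open.

- Theorem 2(b) takes $N\to\infty$ before $t\to\infty$. We do not prove a positive infinite-time exponent at finite $N$.
- Theorem 3 applies to every asynchronous state, but it does not show that trajectories converge to one.
- We expect Theorem 4 to hold for all $\beta\delta>1$, but our proof requires $\beta\delta\ge3$.
- We have not treated the dynamics on the hyperbola itself, or parameters outside Eq. (2), where persistent activity also competes.

## Appendix A. Regularity and the Thermodynamic Limit

**Regularity.** An $n\times n$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt n+s)$, except with probability $2e^{-s^2}$ [18, Thm. 4.4.5]. Apply this to the submatrices of $\sqrt N\mathcal Z$ with $s^2=3n\log(2eN/n)$. There are at most $(2eN/n)^{2n}$ of size $n$, so the total failure probability is at most $2\sum_{n\le 2N}(2eN/n)^{-n}\to0$. The resulting bound, $C\sqrt{(n/N)\log(2eN/n)}$, is at most $L(n/N)^{1/4}$.

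The argument also applies when each block entry equals $J/\sqrt{Np(1-p)}$ with fixed probability $p\in(0,1)$ and is zero otherwise. Then $J_0=J\sqrt{Np/(1-p)}$, and the constants also depend on $p$.

**Thermodynamic limit.** We use the following case of Yang's master theorem [19]. Start from vectors with i.i.d. standard Gaussian entries and perform a fixed finite sequence of operations of three kinds:

- multiplication by one of several independent matrices $X$ with i.i.d. centered Gaussian entries of variance $1/N$;
- coordinatewise application of a pseudo-Lipschitz function of earlier vectors and scalars;
- averaging of coordinates.

Then all averages converge almost surely. Their limits are computed by replacing the products $X\mathbf v$ by centered jointly Gaussian variables with covariances $\langle vv'\rangle$. These variables are independent for different matrices and independent of the initial vectors.

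Apply this to the Euler scheme of step $\eta$ for Eq. (1) and its linearization, with a standard Gaussian initial tangent vector $\xi(0)$. By the symmetry $\xi\to-\xi$, the limits of $\langle\xi_a\rangle$ and $\langle u_a(t)\xi_a(s)\rangle$ vanish. We obtain the Euler schemes for Eqs. (5) and (7), with $\Gamma_a(t,s)=\langle\xi_a(t)\xi_a(s)\rangle$.

On bounded time intervals the Jacobian has bounded operator norm. So $\|\xi(t)\|^2$ is within $O(N^{-1/2})$, in probability, of its expectation over $\xi(0)$, which is the bracket in Eq. (6).

By Gronwall's inequality, the Euler error in $\|\cdot\|$ is $O(\eta)$ uniformly in $N$. Since $\phi'$ is Lipschitz, the same holds for $\mathrm{diag}\,\phi'(\mathbf z)$, and hence for the Jacobian, in the Hilbert–Schmidt norm divided by $\sqrt N$. The limits $N\to\infty$ and $\eta\to0$ therefore commute. The same estimate lets us approximate any initial law by a Lipschitz function of a Gaussian variable.

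## Appendix B. Stability of the Collective Oscillation

We prove Theorem 1. Here constants may depend on $G$, and $o(1)$ refers to $k\to\infty$, uniformly in $N$ and in the trajectory.

### B.1. Motion of the mean

By Lemma 1, $dH(\mu)/dt\ge c-H(\mu)$ whenever $H(\mu)\ge C/k$. So the part $\Omega$ of the cube where $H(\mu)\ge c/2$ is forward invariant, and every trajectory with $|M(0)|\ge U/k$ enters it.

Eq. (11) gives $|\mu_a|\,|F_a-\operatorname{sgn}\mu_a|\le C/k$. Hence, in $\Omega$,

$$
\det(\mu,\dot\mu)=\det(\mu,\mathcal NF)\ge(1-\delta)|\mu_x|+(\beta-1)|\mu_y|-C/k\ge c. \tag{B.1}
$$

The angular velocity of $\mu$ thus lies between two positive constants. In a unit time interval $I$, the time spent with $|\mu_a|\le\epsilon$ is at most $C\epsilon$. Put $d(t)=\|\phi'(\mathbf z(t))\|\le(\gamma_x+\gamma_y)^{1/2}$. Integrating Eq. (11) gives

$$
\int_I\big(\gamma_a+|F_a-\operatorname{sgn}\mu_a|\big)\,dt\le\frac Ck,\qquad 
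\int_I\big(d+\gamma_a|m_a|\big)\,dt\le\frac{C\log k}{k}. \tag{B.2}
$$

The function $E=|\mu_x|+\beta|\mu_y|$ satisfies $\dot E=-E+1-\beta\delta+O(|F-\operatorname{sgn}\mu|)$. Also, $\mathbf u-M$ relaxes at unit rate under the forcing $\phi(\mathbf z)-F$, whose squared norm is at most $2\sum_a|F_a-\operatorname{sgn}\mu_a|$. On any periodic orbit in $\Omega$, Eq. (B.2) therefore gives the two limits displayed in Theorem 1.

These estimates also hold in the DMFT. Iterating Eq. (7) with $0\le V_a(t,s)\le G^2d(t)d(s)$ yields

$$
e^{-2t}\le\Gamma_a(t,t)\le\exp\Big(-2t+C\int_0^td(s)\,ds\Big),
$$

so $\Lambda\to-1$.

### B.2. Contraction transverse to the flow

Let $\xi$ be a tangent solution along a trajectory in $\Omega$, let $\bar\xi\in\mathbb R^2$ be its population means, and put $D=\mathrm{diag}\,\phi'(\mathbf z)$. With $K(t)$ as in Eq. (9),

$$
\dot\xi=(GD\mathcal Z-\mathrm{Id})\xi+O(kd\,|\bar\xi|),\qquad 
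\dot{\bar\xi}=(K-\mathrm{Id})\bar\xi+O(d\,\|\xi\|).
$$

Fix $T$, and let $\Psi$ and $\Phi$ be the propagators of $GD\mathcal Z-\mathrm{Id}$ and $K-\mathrm{Id}$. By regularity and Eq. (B.2), both are bounded on $[0,T]$ uniformly in $k$.

Use the norm $\|\xi\|_*=|\bar\xi|+k^{-1/2}\|\xi\|$. In this norm, both error terms have coefficients whose time integrals are $O(k^{-1/2}\log k)$. Duhamel's formula gives

$$
\|\xi(T)\|_*\le|\Phi(T)\bar\xi(0)|+k^{-1/2}\|\Psi(T)\xi(0)\|+o(1)\|\xi(0)\|_* . \tag{B.3}
$$

To bound $\Psi$, note that at most $Nd$ entries of $D$ exceed $\sqrt d$. Regularity then gives

$$
\|D(t)\mathcal ZD(s)\|\le C\big(d(t)+d(s)\big)^{1/4},
$$

whose integral over $[0,T]^2$ is $o(1)$. Every term of order at least two in the Dyson series of $e^T\Psi(T)$ contains such a factor. Hence $\|\Psi(T)\|\le(1+CT)e^{-T}+o(1)$.

To bound $\Phi$, differentiate $F$:

$$
\dot F=KF+O\Big(d+\sum_a\gamma_a|m_a|\Big).
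$$

By Eq. (B.2), $\Phi(T)F(0)=e^{-T}F(T)+o(1)$. By Eq. (B.1), the vectors $F$ and $\dot M=F-M$ form a uniformly nondegenerate basis. So $\bar\xi(0)=b_1\dot M(0)+b_2F(0)$ with $|b_i|\le C|\bar\xi(0)|$.

The velocity $\dot{\mathbf u}$ is itself a tangent solution, with $\|\dot{\mathbf u}\|_*\le C$. Apply Eq. (B.3) to $\xi-b_1\dot{\mathbf u}$. Since we may first subtract any multiple of $\dot{\mathbf u}$ from $\xi$, we obtain

$$
\inf_b\|\xi(T)-b\dot{\mathbf u}(T)\|_*\le\big[C(1+T)e^{-T}+o(1)\big]\inf_b\|\xi(0)-b\dot{\mathbf u}(0)\|_* .
$$

For any $\epsilon\in(0,1)$, taking first $T$ and then $k$ large makes the bracket at most $e^{-(1-\epsilon)T}$.

The section $\Omega\cap\{\mu_y=0,\ \mu_x>0\}$ is compact and convex. By Eq. (B.1), every trajectory in $\Omega$ crosses it transversally, with return times bounded above and below. The derivative of the return map is the linearized flow modulo $\dot{\mathbf u}$, so a high iterate of this map is a contraction. Its unique fixed point gives a periodic orbit that attracts $\Omega$ and has nontrivial exponents at most $-1+\epsilon$. ∎

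## Appendix C. Positivity of the Lyapunov Exponent

We prove Theorem 2(b), assuming $G\ge1$. The solution need not be stationary, so the Schrödinger-operator method of [1] is unavailable. Instead we bound the series solution of Eq. (7) from below.

### C.1. Series representation

Write $\succeq$ for the order on positive semidefinite kernels. For such kernels $Q_1,\dots,Q_n$ and an interval $I$, define

$$
[Q_1,\dots,Q_n]_I=\iint\prod_{j=1}^nQ_j(t_j,s_j)\,d\mathbf t\,d\mathbf s,
$$

where $t_1<\dots<t_n$ and $s_1<\dots<s_n$ range over $I$. If $Q_j$ is the Gram kernel of a Hilbert-space curve $\psi_j$, this equals

$$
\Big\|\int\psi_1(t_1)\otimes\dots\otimes\psi_n(t_n)\,d\mathbf t\Big\|^2 .
$$

The bracket is therefore nonnegative, multilinear and increasing for $\succeq$. Set

$$
S_V(I)=e^{-2|I|}\sum_{n\ge0}\ \sum_{a_1,\dots,a_n}\ \prod_{j<n}\mathcal M_{a_{j+1}a_j}\,[V_{a_1},\dots,V_{a_n}]_I, \tag{C.1}
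$$

where the empty bracket is $1$. Iterating Eq. (7) shows that $\Gamma_x(t,t)+\Gamma_y(t,t)$ and $S_V([0,t])$ agree up to constant factors. Since $V_a\ge0$ pointwise, restricting the integration domains gives, for adjacent intervals,

$$
S_V(I\cup I')\ge c_0S_V(I)S_V(I'),\qquad S_V(I)\ge e^{-2|I|}, \tag{C.2}
$$

with $c_0=\min(1,\delta^2)$. We may thus work in $[t_0,\infty)$.

The Hermite expansion reads $V_a=\sum_{j\ge0}V_{a,j}$, where

$$
V_{a,j}(t,s)=\frac{G^{2j+2}}{j!}\langle\phi^{(j+1)}(z_a(t))\rangle\langle\phi^{(j+1)}(z_a(s))\rangle\,\Delta_a(t,s)^j\succeq0 .
$$

It also gives

$$
\operatorname{Cov}\big(\phi(z_a(t)),\phi(z_a(s))\big)=A_a(t,s)\Delta_a(t,s),\qquad A_a=\sum_{j\ge0}\frac{V_{a,j}}{j+1}. \tag{C.3}
$$

The kernel $A_a$ is pointwise nonnegative. Indeed $A_a=\int_0^1\sum_j\rho^jV_{a,j}\,d\rho$, and the integrand is $G^2\langle\phi'\phi'\rangle$ computed with the cross-covariance multiplied by $\rho$. In particular, when $M=0$ the functions $C_a$ solve a Volterra equation with nonnegative kernel and source, so $C_a\ge0$.

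We measure time with the clock

$$
\ell(I)=\int_I\nu\,dt,\qquad \nu=\frac{G}{1+GR}\ge\frac13 .
$$

Since $|\dot\nu|\le3\nu^2$, the rate $\nu$ changes on $I$ by a factor of at most $e^{3\ell(I)}$. With $p$ the standard Gaussian density,

$$
\sigma\langle\phi'(m+\sigma Z)\rangle=\int\phi'(w)\,p\Big(\frac{w-m}{\sigma}\Big)dw. \tag{C.4}
$$

Eq. (10) gives $|m_x|\le U(1+\sigma_x)$. Using Eq. (C.4) for $\sigma_x\ge1$ and compactness for $\sigma_x\le1$, we find

$$
\gamma_x\ge\frac{c}{1+\sigma_x},\qquad\text{hence}\qquad G\gamma_x\ge2c_1\nu \tag{C.5}
$$

for some $c_1>0$. Keeping only $V_{x,0}$ in Eq. (C.1) gives $S_V(I)\ge e^{-2|I|}\cosh(2c_1\ell(I))$. Consequently,

$$
S_V(I)\ge\tfrac12e^{c_1\ell(I)}\qquad\text{if }\nu\ge2/c_1\text{ on }I. \tag{C.6}
$$

This covers periods of weak activity. The next two lemmas cover the rest.

### C.2. Strong mean coupling

**Lemma 2.** *There are $\kappa_0,c_2,\lambda_1>0$ such that, if $\kappa\ge\kappa_0$ and $GR\ge1$ on $I=[s,t]\subset[t_0,\infty)$, then*

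$$
S_V(I)\ge c_2\,e^{\lambda_1\ell(I)}\,\frac{R(t)^2}{R(s)^2}.
$$

*Proof.* On $I$ we have $1/(2R)\le\nu\le1/R$. Eq. (10) gives $|M|\le CR/\kappa$, and Eq. (C.3) gives $A_a(t,t)\le C\nu^2$. Let $\psi_a$ be a curve with Gram kernel $A_a$. Let $S_A=\sum_nS_{A,n}$ be the series (C.1) with $A$ in place of $V$.

*Step 1: $S_A$ decays at most polynomially.* We claim that, with $\ell=\ell(I)$,

$$
S_A(I)\ge\frac{c}{1+\ell}\,\frac{R(t)^2}{R(s)^2}\qquad\text{if }\kappa\ge Ce^{C\ell}. \tag{C.7}
$$

For $v\in L^2\oplus L^2$, write $v^{(a)}=(\sqrt{\mathcal M_{ax}}\,v_x,\sqrt{\mathcal M_{ay}}\,v_y)$. By Eq. (C.3), the curves $\psi_a(t)\otimes u(t)^{(a)}$ and $\phi(z_a(t))-F_a(t)$ have the same Gram kernel. So a time-independent linear contraction $\iota_a$ maps the first to the second.

Define $(\mathcal A(t)v)_a=\iota_a(\psi_a(t)\otimes v^{(a)})$. Then $\|\mathcal A(t)\|\le C\nu$, and $\tilde u=u-M$ solves

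$$
\dot{\tilde u}=-\tilde u+\mathcal A(t)(\tilde u+M).
$$

The vector $\mathcal A(t_n)\cdots\mathcal A(t_1)v$ is the image, under a time-independent contraction, of

$$
\bigoplus_{a_0,\dots,a_n}\ \prod_{j=0}^{n-1}\mathcal M_{a_{j+1}a_j}^{1/2}\ \psi_{a_n}(t_n)\otimes\dots\otimes\psi_{a_1}(t_1)\otimes v_{a_0}.
$$

The $n$th Dyson term of the propagator therefore has norm at most $C\sqrt{S_{A,n}}$. Duhamel's formula gives

$$
R(t)\le CR(s)\sum_n\sqrt{S_{A,n}}+\frac{Ce^{C\ell}}{\kappa}R(t).
$$

Under the condition in Eq. (C.7), the last term is at most $R(t)/3$. Moreover $\sqrt{S_{A,n}}\le(C\ell)^n/n!$ and $R(s)\le2e^{3\ell}R(t)$. So for a large constant $C'$, the terms with $n>C'(1+\ell)$ also contribute at most $R(t)/3$. Cauchy–Schwarz on the remaining terms proves Eq. (C.7).

*Step 2: a gain on each short interval.* Put

$$
\zeta(t)=\frac{G}{\sqrt2}\big(\phi'(z_x(t))-\gamma_x(t)\big),
$$

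whose Gram kernel is $B=\frac12\sum_{j\ge1}V_{x,j}$. Then $V_x\succeq A_x+B$ and $V_y\succeq A_y$.

Call an interval $I'\subset I$ a *cell* if $\ell(I')=\tau$. Since $\|\dot h_x\|\le C\nu\sigma_x$, we can fix $\tau$ so that, throughout a cell, $h_x(t)$ has correlation at least $1/2$ with its normalized initial value $Z$.

Let $\chi=e^{bZ-b^2/2}$. Weighting by $\chi$ shifts $z_x(t)$ by at least $b\sigma_x/2$. We have $\sigma_x\ge1$ and $|m_x|\le2U\sigma_x$. The right side of Eq. (C.4) tends to zero as $|m|/\sigma\to\infty$, uniformly in $\sigma\ge1$. A large constant $b$ therefore ensures $\langle\phi'(z_x(t))\chi\rangle\le\gamma_x(t)/2$, and so $\langle\zeta(t)\chi\rangle\le-c\nu(t)$ on the cell.

The term $j=0$ of $A_x$ lets us choose $\psi_x(t)$ with component $G\gamma_x(t)\ge c\nu(t)$ along a fixed unit vector $\mathbf e$. Testing against $\mathbf e\otimes\chi\otimes\chi\otimes\mathbf e$ gives

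$$
\Big\|\iint_{t<t'\text{ in }I'}\psi_x(t)\otimes\tfrac12\Big(\int_t^{t'}\zeta\Big)^{\otimes2}\otimes\psi_x(t')\,dt\,dt'\Big\|\ge c. \tag{C.8}
$$

*Step 3: accumulating the gains.* Replace $V_x$ by $A_x+B$ and $V_y$ by $A_y$ in Eq. (C.1), and expand. This bounds $S_V(I)$ below by a sum of nonnegative terms indexed by words in $A_x,A_y,B$. Keep only the words

$$
w_1\,(A_xBBA_x)\;w_2\,(A_xBBA_x)\cdots w_j\,(A_xBBA_x),
$$

where the $w_i$ are possibly empty words in $A_x,A_y$. Each such word has only one decomposition of this form.

In its iterated integral, project each pair of tensor factors belonging to $BB$ onto symmetric tensors. This cannot increase the norm. Integrate out the two corresponding times with the shuffle identity

$$
\operatorname{Sym}\iint_{t<r<r'<t'}\zeta(r)\otimes\zeta(r')\,dr\,dr'=\tfrac12\Big(\int_t^{t'}\zeta\Big)^{\otimes2}.
$$

Any two values of the remaining integrand now have a nonnegative inner product, since it is a product of values of $A_a$ and of squares. Restricting the domain of the double integral can therefore only decrease it.

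Suppose $I$ consists of $n$ cells. A composition $n=n_1+\dots+n_j$ divides $I$ into $j$ stretches, the $i$th consisting of a gap $I_i$ of $n_i-1$ cells followed by one cell. In both sets of integration variables, confine $w_i$ to $I_i$ and the following block to that cell. For a given word, different compositions give disjoint domains.

On each such domain the integral factorizes. Summing over the $w_i$ and using Eq. (C.8) gives at least $\prod_icS_A(I_i)$. Since $R$ changes by a bounded factor on a cell, Eq. (C.7) now yields

$$
S_V(I)\ge\frac{R(t)^2}{R(s)^2}\,Y_n,\qquad 
Y_n=\sum_j\ \sum_{\substack{n_1+\dots+n_j=n\\ 1\le n_i\le n_*}}\ \prod_i\frac{c}{n_i}.
$$

Here $c$ does not depend on the cutoff $n_*$, provided $\kappa\ge\kappa_0(n_*)$.

The harmonic series diverges, so we can fix $n_*$ with $\sum_{i\le n_*}c/i>1$. Let $\lambda'>0$ solve $\sum_{i\le n_*}(c/i)e^{-\lambda'i}=1$. For $n\ge n_*$ we have $Y_n=\sum_{i\le n_*}(c/i)Y_{n-i}$, so $Y_n\ge c'e^{\lambda'n}$ by induction. An incomplete final cell costs only a constant factor, by Eq. (C.2). ∎

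### C.3. Moderate mean coupling

**Lemma 3.** *Let $\kappa\le\kappa_0$ and $I=[s,s+R(s)/6]$. Then $[V_x]_I\to\infty$ as $GR(s)\to\infty$, uniformly over DMFT solutions.*

*Proof.* Suppose that $[V_x]_I$ stays bounded along a sequence with $Gr\to\infty$, where $r=R(s)$. For $0\le t\le1/6$, set

$$
\hat u(t)=u(s+rt)/r,\qquad \hat z(t)=z(s+rt)/(Gr).
$$

Then $\hat u'+r\hat u=\phi(Gr\hat z)$ and $1/2\le\|\hat u\|\le3/2$. The means and two-time functions of $\hat u$ and $\hat z$ are uniformly bounded and Lipschitz. Pass to a subsequence along which they converge, together with $r$ and $\kappa$.

The limiting correlation is the Gram kernel of a curve $\hat u$ for which $\hat u'+r\hat u$ has the Gram kernel of $\operatorname{sgn}\hat z$. The latter kernel is continuous, so $\hat u$ is $C^1$. There are two cases.

First suppose that $\hat u'$ is not parallel to $\hat u$ at some time. Near that time, the covariance determinant of $(\hat z_x(t),\hat z_x(t'))$ is comparable to $(t-t')^2$. The mean is Lipschitz, so the joint density at the origin is at least $c/|t-t'|$. For $t\neq t'$, the rescaled kernel $r^2V_x$ converges to four times this density. Fatou's lemma gives $[V_x]_I\to\infty$, a contradiction.

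Otherwise $\hat u$ stays on a line. The vector $\hat u'+r\hat u$ lies on that line, is continuous and has norm $\sqrt2$, so it is constant. Thus $\operatorname{sgn}\hat z_x(t)=\operatorname{sgn}\hat z_x(0)$ almost surely, which forces $\hat z_x(t)$ to be a positive multiple of $\hat z_x(0)$.

Return to the sequence and put $Y=G\int_I\phi'(z_x)\,dt$, so that $\langle Y^2\rangle=[V_x]_I$. Conditionally on $|\hat z_x(t)|\le1/(Gr)$, the variable $\hat z_x(0)$ tends to zero in probability. Hence, for every $\epsilon>0$,

$$
\liminf\,\langle Y\mathbf 1_{\{|\hat z_x(0)|\le\epsilon\}}\rangle\ge c,
$$

with $c$ independent of $\epsilon$. The event has probability at most $C\epsilon$, so Cauchy–Schwarz gives $\liminf\langle Y^2\rangle\ge c/\epsilon$. This is again a contradiction. ∎

### C.4. Proof of Theorem 2(b)

Suppose first that $\kappa\le\kappa_0$. Fix $T\ge1$ with $\frac12e^{c_1T}\ge2/c_0$, and cut $[t_0,\infty)$ into windows with $\ell=T$. Each lasts at most $3T$. If a window starts at $s$, it contains the interval of Lemma 3.

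By that lemma, there is $L_0$ such that $S_V\ge e^{-6T}[V_x]\ge2/c_0$ on every window that starts with $GR\ge L_0$. On the other windows $\nu\ge Ge^{-3T}/(1+L_0)$, so Eq. (C.6) gives the same bound once $G\ge G_0$. By Eq. (C.2), $\Lambda\ge(\log2)/(6T)$.

Now suppose that $\kappa\ge\kappa_0$. Fix $T$ with $\frac12c_0^2c_2e^{\lambda_1T/2}\ge1$, and take $t$ with $\ell([t_0,t])\ge T$. Call a component of $\{GR>1\}\cap[t_0,t]$ *long* if it has $\ell\ge T$. Every other component has an endpoint with $GR=1$. Outside the long components we therefore have $\nu\ge\frac12Ge^{-3T}\ge2/c_1$, once $G\ge G_0$.

Apply Lemma 2 on the long components and Eq. (C.6) on the remaining intervals. At each endpoint of a long component, other than $t_0$ and $t$, we have $GR=1$. So the factors $R(t)^2/R(s)^2$ have product at least $1/(2G^2)$. The choice of $T$ absorbs the constants, leaving

$$
S_V([t_0,t])\ge\frac1{4G^2}\exp\Big(\min(c_1,\lambda_1/2)\,\ell([t_0,t])\Big).
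$$

Since $\nu\ge1/3$, we obtain $\Lambda\ge\min(c_1,\lambda_1/2)/6$. ∎

## Appendix D. Extinction of the Rhythm

We prove Theorem 4. The bound on $\Lambda$ follows from Theorem 2(b). Here constants may depend on $v$. Let $t_1=t_0+3$, and let $t_*\le\infty$ be the first time at which

$$
\mathcal E(t)=\sum_a\int_0^te^s|M(s)|\,A_a(s,s)^{1/2}\,ds
$$

reaches $\sqrt v/\beta$. We prove the remaining bounds up to time $t_*$ and then show that $t_*=\infty$.

### D.1. Persistence of fluctuations

Let $\tilde C_a$ be the covariance of $u_a$ and $Q_a$ that of $\phi(z_a)$. Then

$$
e^{t+t'}\tilde C_a(t,t')=\tilde C_a(0,0)+\int_0^t\!\!\int_0^{t'}e^{s+s'}Q_a\,ds'ds,
$$

and Eq. (C.3) gives

$$
Q_a(s,s')=A_a(s,s')\sum_b\mathcal M_{ab}\big[\tilde C_b(s,s')+M_b(s)M_b(s')\big].
$$

Up to $t_*$, the terms containing $M$ contribute at most $\beta^2\mathcal E^2\le v$ in absolute value. So $\tilde C$ solves a Volterra equation with nonnegative kernel and source, and $\tilde C\ge0$.

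The negative part of $Q_a$ is then compensated by the initial variance, so we may discard any part of the double integral. Keep only diagonal squares and the first Hermite term. For $t\le t_*$ and disjoint intervals $I_i\subset[0,t]$, this gives

$$
C_a(t,t)\ge\sum_i\Big\|\int_{I_i}e^{s-t}\gamma_a(s)h_a(s)\,ds\Big\|^2. \tag{D.1}
$$

Independence of $u(0)$ and $h$ gives $R(t)\ge\sqrt v\,e^{-t}$. Take a small $r_0<\sqrt v\,e^{-t_0-1}$ and let $G\ge1/r_0$. Suppose that $R$ first reaches $r_0$ at a time $t\le t_*$, so that $t>t_0+1$.

Cut $[t-1,t]$ into intervals of length comparable to $r_0$, on each of which $h_x$ keeps correlation at least $1/2$ with its initial value. By Eq. (C.5), each interval contributes at least $cr_0^2$ to Eq. (D.1). Thus $r_0^2\ge cr_0$ with $c$ independent of $r_0$, which is false for small $r_0$.

Hence $R\ge r_0$ and $cG\le\sigma_a\le CG$ up to time $t_*$.

### D.2. Ratio of the input fluctuations

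Put $\varphi(\theta)=\langle\operatorname{sgn}(\theta+Z)\rangle$, so that $\varphi'(0)=\sqrt{2/\pi}$. Up to errors that vanish uniformly as $G\to\infty$, we have $F_a=\varphi(m_a/\sigma_a)$ and $\sigma_a\gamma_a=\varphi'(m_a/\sigma_a)$.

Comparing the Gaussian measure of a square with those of its inscribed and circumscribed discs gives $1-e^{-\theta^2/2}\le\varphi^2\le1-e^{-\theta^2}$. Therefore

$$
1-\varphi^2\le\frac{\varphi'}{\varphi'(0)}\le1-\frac{\varphi^2}2. \tag{D.2}
$$

After time $t_0$, the function $\mathcal L=\langle\log\cosh z_x\rangle+\beta\langle\log\cosh z_y\rangle$ satisfies

$$
0\le\mathcal L\le CG,\qquad \dot{\mathcal L}=k(F_x^2-\beta\delta F_y^2)+O(G).
$$

Since $\beta\delta\ge3$, it follows that $\int_IF_y^2\le|I|/3+C/\kappa$ on intervals $I\subset[t_0,\infty)$ of length at most $3$.

Fix $t\in[t_1,t_*]$. The curve $w=h_y/(G\sqrt{1+\delta^2})$ satisfies $\|\dot w+w\|\le1$, and $\rho=\|w(t)\|$ lies in $[c,1]$. With $q=1-e^{s-t}$, we have $\|e^{s-t}w(s)-w(t)\|\le q$. So for $q<\rho$, the correlation of $h_y(s)$ and $h_y(t)$ is at least $\sqrt{1-q^2/\rho^2}$.

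Apply Eq. (D.1) to the interval $0\le q\le0.9\rho$, whose length is less than $3$, and project onto $h_y(t)$. The weight $e^{s-t}\sqrt{1-q^2/\rho^2}$ is monotone in $s$, so it is a mixture of indicators of intervals, and the bound on $\int F_y^2$ applies to it. Its integral exceeds $0.75\rho$. By Eq. (D.2),

$$
\sqrt{C_y(t,t)}\ge\sqrt{2/\pi}\cdot\tfrac23\cdot0.75\,\rho-\epsilon,
$$

where $\epsilon\to0$ as $G,\kappa\to\infty$. Thus $C_y(t,t)\ge\rho^2/7$ for large $G$ and $\kappa$. At equal times,

$$
\delta^2\Delta_x-\Delta_y=(\beta^2\delta^2-\delta^4)C_y-(1-\delta^4)\rho^2\ge\rho^2/7\ge\Delta_y/14 .
$$

We conclude that

$$
\delta^2\sigma_x^2\ge\tfrac{15}{14}\,\sigma_y^2\qquad\text{on }[t_1,t_*]. \tag{D.3}
$$

### D.3. Decay of the mean

Fix $t\in[t_1,t_*]$, put $s_a=\sigma_a(t)/G$ and $\hat m=m/G$, and measure time in units of $1/\kappa$. As $G,\kappa\to\infty$, Eq. (4) becomes

$$
\hat m'=\mathcal N\begin{bmatrix}X\\Y\end{bmatrix},\qquad X=\varphi(\hat m_x/s_x),\quad Y=\varphi(\hat m_y/s_y). \tag{D.4}
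$$

On bounded time intervals the two vector fields differ by at most $\epsilon|\hat m|$ with $\epsilon\to0$, because both vanish at the origin and their derivatives are uniformly close.

By Eq. (D.3), the parameters $(s_x,s_y)$ range over a compact set on which $\delta s_x>s_y$. The origin is then the only equilibrium of Eq. (D.4), and it is a hyperbolic sink. Forward orbits are bounded, by the computation in Lemma 1.

To exclude cycles, let $\mathcal L_0$ be a function with gradient $(X,\beta Y)$, and put $b=\varphi'(0)/(2s_x)$. Multiply the vector field by $e^{b\mathcal L_0}$. The divergence of the product is $e^{b\mathcal L_0}$ times

$$
\frac{\varphi'(\hat m_x/s_x)}{s_x}-\delta\frac{\varphi'(\hat m_y/s_y)}{s_y}+b(X^2-\beta\delta Y^2)
\le\varphi'(0)\Big(\frac1{s_x}-\frac\delta{s_y}\Big)(1-Y^2)<0,
$$

where we used Eq. (D.2) and $\beta\delta\ge2$. By Dulac's criterion and the Poincaré–Bendixson theorem, all orbits converge to the origin.

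By compactness, there is a fixed time after which the flow of Eq. (D.4) divides $|\hat m|$ by at least four, throughout the bounded region allowed by Eq. (10). For large $G$ and $\kappa$, Gronwall's inequality shows that the true dynamics divides it by at least two. Iteration gives

$$
|M(t)|\le C\kappa^{-1}e^{-c\kappa(t-t_1)}\qquad\text{on }[t_1,t_*]. \tag{D.5}
$$

It remains to show that $t_*=\infty$. Fix $G$ and let $k\to\infty$. Since $A_a(s,s)\le G^2\gamma_a(s)\le G^2$, Eq. (D.5) shows that $[t_1,t_*]$ contributes $o(1)$ to $\mathcal E$.

For the interval $[0,t_1]$, fix $\epsilon>0$. By Lemma 1, $H(\mu)$ decreases while it exceeds $\epsilon$ and afterwards remains at most $\epsilon$. During the first stage, Eqs. (B.1) and (B.2) hold with constants depending on $\epsilon$ and $G$, since they use only $\delta<1<\beta$ and a lower bound on $|\mu|$. This stage contributes $o(1)$. The second stage contributes at most $CG\epsilon$.

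Hence $\mathcal E(t_*)\to0$ as $k\to\infty$, which forces $t_*=\infty$ for large $k$. ∎
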